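\documentclass[11pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{thm}[prop]{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\mathrm{Re}}

\begin{document}

\title{\bf The Exact Delay in Kleinrock's Tandem Queue when the Slowest Link Is First or Last}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Kleinrock's tandem queue without the independence assumption. Messages arrive as a Poisson process and keep their exponential lengths while crossing $K$ FIFO links of unequal capacities, with no cross traffic. We determine the equilibrium law of the end-to-end delay, for every $K$ and every stable load, when the slowest link is unique and comes either first or last. In the first case, the distribution function is a series of explicit exponential polynomials which converges uniformly and faster than geometrically. In the second case, the Laplace transform is given by a formula of Pollaczek--Khinchine type, involving one integral of a recursively defined entire series. This covers every stable tandem of two links with different capacities. For a unique slowest link in any position, we also express the heavy traffic limit of the mean time spent after that link through the generating function of the number of divisors.
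\end{abstract}

\renewcommand\abstractname{R\'esum\'e}
\begin{abstract}
Des messages arrivent selon un processus de Poisson et conservent leur longueur exponentielle en traversant $K$ liens FIFO de capacit\'es in\'egales, sans trafic transverse. Nous d\'eterminons la loi stationnaire du d\'elai total, pour tout $K$ et toute charge stable, lorsque le lien le plus lent est unique et plac\'e en t\^ete ou en fin de ligne. Ceci couvre tous les tandems stables de deux liens de capacit\'es diff\'erentes. Pour un unique lien le plus lent en position quelconque, nous calculons aussi la limite \`a forte charge du temps moyen pass\'e apr\`es ce lien.
\end{abstract}

\smallskip
{\noindent\bf AMS classification (2020):} 60K25, 90B22, 05A30.

\section{Introduction}

Kleinrock's tandem queue is a line of $K$ transmission links, each with an unlimited buffer and the First-In-First-Out discipline. Messages enter the first link according to a Poisson process, have independent exponential lengths, and visit all the links in order. A message keeps its length, so its successive service times are proportional. The law of the end-to-end delay is one of the questions with which Kleinrock opened the theory of communication networks. To make progress he changed the model and drew a new length at each link \cite{Kl}. This {\em independence assumption} has been in use ever since, and the original model is commonly regarded as intractable, see the account in \cite{Ch}.

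Let $\lambda$ be the arrival rate and $b_k$ the mean service time at link $k$. We suppose that $\lambda b_k<1$ for all $k$ and that the line is in equilibrium. We look for the exact law of the delay $T$ in the original model when the $b_k$ are not all equal.

The obstacle is visible in the work of Draief and Mairesse \cite{DM}. They show that the joint law of the services within a busy period of an M/M/1 queue is given by a polynomial of Dyck paths. They also explain that following these services in order amounts to computing with non-commuting variables, which leaves little hope of explicit results. Now the second link is fed by exactly this ordered sequence. With equal capacities, its state depends on the sequence only through a running maximum. With unequal capacities, the order matters.

We start by reading the messages backward in time. This yields a Lindley equation with a parameter, which stays in a cone where the dynamics acts simply on exponential functions (Section 2).

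Next we solve this equation when the first link is strictly slower than all the others, whose capacities are arbitrary (Theorem \ref{th-first}). The distribution function of $T$ is a series of exponential polynomials, obtained from the parameters by rational operations and square roots. The error after $n$ terms is $O(2^nq^{n(n-1)/2})$, uniformly in the argument and in the load, for an explicit $q<1$. For two links the series is indexed by integer compositions and is built by iterating the Catalan transform of a busy period (Section 4). By a different method, we solve the equation when the last link is strictly slower than all the others (Theorem \ref{th-last}). Together with Boxma's solution for equal capacities \cite{Bo}, the two theorems settle the problem for two links. Finally, for a unique slowest link in any position, we compute the heavy traffic limit of the mean time spent after it (Section 6). We do not obtain the law of $T$ when the slowest link is in the interior of the line or is not unique.

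Tandem queues with preserved lengths have a long history. For equal capacities, Boxma's solution was followed by results on longer lines and on renewal arrivals \cite{Ca,LG,Vi}. Constant lengths are treated in \cite{Ru}. For general dependent service times, light traffic expansions \cite{Wo} and logarithmic tail asymptotics \cite{Le} are available. To our knowledge, no exact solution was known for exponential lengths and unequal capacities, even with two links. Three of our tools have antecedents. The reduction to the vertices of a convex polygon corresponds to the dominant machines of Glass and Potts \cite{GP} in deterministic scheduling. A backward equation for a joint distribution function is used by Ciucu and Mehri \cite{CM} to bound delays when services are independent. Adding exponential terms one at a time, each repairing a defect of an earlier one, is the idea of the compensation approach of Adan, Wessels and Zijm \cite{AWZ}.

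\section{Looking Backward in Time}

We write $\Psi_X(s)=\E[e^{-sX}]$ for the Laplace transform of a random variable $X$, and $\sim$ for equality in law. We set $x^+=\max(x,0)$, $\one=(1,\dots,1)$ and $(q)_n=(1-q)\cdots(1-q^n)$. Under an expectation sign, $y$ and $\tau$ are exponential variables of parameters $1$ and $\lambda$, independent of each other and of everything else.

There are $K\geq2$ links. The lengths have mean $1$, and a message of length $y$ needs the time $b_ky$ at link $k$, where $b_k>0$. Put $B_0=0$, $B_k=b_1+\dots+b_k$, $B=B_K$ and $\rho=\lambda\max_k b_k<1$. At a given instant, let $Y_k$ be the time needed for all the messages present to get past link $k$. Between arrivals, each $Y_k$ decreases at unit speed until it reaches $0$. The arrival of a message of length $y$ replaces $Y_k$ by
\begin{equation}\label{eq-jump}
Y_k'=\max_{j\leq k}\big(Y_j+(B_k-B_{j-1})y\big),
\end{equation}
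and the delay of this message is $Y_K'$. The equilibrium state is the increasing, almost surely finite limit of the states obtained by starting empty further and further in the past \cite{Lo}. Since arrivals are Poisson, an arriving message sees the equilibrium law.

Consider the greatest convex minorant of the points $(B_k,B_{k-1})$, $1\leq k\leq K$. Let $1=k_0<\dots<k_m=K$ be the indices of its vertices. Its $i$-th edge has width $w_i=B_{k_i}-B_{k_{i-1}}$ and slope $c_i$, with $0<c_1<\dots<c_m$. We have
\begin{equation}\label{eq-hull}
(c_i-1)w_i=b_{k_{i-1}}-b_{k_i},\qquad w\cdot\one=B-b_1,\qquad w\cdot c=B-b_K.
\end{equation}
If the slowest link is unique, then a line of slope $1$ supports the points at this link only. The link is therefore a vertex, with $c_i<1$ on its left and $c_i>1$ on its right. For two links, $m=1$, $w=b_2$ and $c=b_1/b_2$.

Let $\cC=\{u\in\R^m:0\leq u_1\leq\dots\leq u_m\}$. For $u\in\cC$, let $g_u$ be the continuous convex function on $[B_1,B]$ which vanishes at $B_1$ and has slope $u_i$ on $[B_{k_{i-1}},B_{k_i}]$. In particular, the minorant is $g_c$. Define
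\[
Z(u)=\max_{1\leq k\leq K}\big(Y_k-g_u(B_k)\big),
\]
so that $Z(0)=Y_K$. For $y\geq0$, define $u^y\in\cC$ and $\kappa(u,y)\in[0,By]$ by
\begin{equation}\label{eq-dyn}
u^y_i=(u_i-y)^++c_iy,\qquad \kappa(u,y)=b_1y+\sum_{i=1}^m w_i(y-u_i)^+.
\end{equation}

\begin{lem}\label{le-Z}
Suppose that the line is started empty or is in equilibrium. The maximum defining $Z(u)$ is attained at a vertex. An interval of duration $t$ without arrivals replaces $Z(u)$ by $(Z(u)-t)^+$. The arrival of a message of length $y$ replaces $Z(u)$ by $Z(u^y)+\kappa(u,y)$.
\end{lem}

\begin{proof}
Let $Z^v(u)\leq Z(u)$ be the maximum restricted to the vertices. Since $g_u\geq0$ and $g_u(B_1)=0$, the second assertion holds for both $Z$ and $Z^v$.

Consider an arrival, and let $M(x)=\max_{x\leq t\leq B}(ty-g_u(t))$. The function being maximized is concave, with slope $y-u_i$ on the $i$-th edge. So the maximum is attained at $x$ or at a vertex. Moreover $M(B_1)=\kappa(u,y)$, and $M$ has slope $-(u_i-y)^+$ on the $i$-th edge. That is, $M=\kappa(u,y)-g_{u^y}+yg_c$. By \eqref{eq-jump}, the new value of $Z(u)$ is
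\[
\max_j\big(Y_j-B_{j-1}y+M(B_j)\big)=\kappa(u,y)+\max_j\Big(Y_j-g_{u^y}(B_j)-y\big(B_{j-1}-g_c(B_j)\big)\Big).
\]
We have $B_{j-1}\geq g_c(B_j)$, with equality at the vertices. Hence the new value of $Z(u)$ is at most $\kappa(u,y)+Z(u^y)$. The same computation, with $j$ and $k$ restricted to vertices, shows that the new value of $Z^v(u)$ is at least $\kappa(u,y)+Z^v(u^y)$. The identity $Z\equiv Z^v$, which holds in the empty state, is thus preserved, and the third assertion follows. The equilibrium case is obtained in the limit.
\end{proof}

In equilibrium, looking back to the latest arrival gives
\begin{equation}\label{eq-lindley}
Z(u)\sim\big(Z(u^y)+\kappa(u,y)-\tau\big)^+,\qquad T\sim Z(cy)+By .
\end{equation}
Let $f(r,u)$ be a bounded measurable function on $\R_+\times\cC$, extended by $0$ to $r<0$. For $\re(s)>0$, put $\hat f(s,u)=\int_0^\infty e^{-sr}f(r,u)\,dr$. We introduce the operators
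\[
Pf(r,u)=\E\big[f(r+\tau-\kappa(u,y),u^y)\big]\quad(r\geq0),\qquad
J_sh(u)=\E\big[e^{-s\kappa(u,y)}h(u^y)\big].
\]
On a function of $(s,u)$, the operator $J_s$ acts in the variable $u$. For a bounded function $\chi$ on $\R_+$, the transform of $r\mapsto\E[\chi(r+\tau)]$ is $\lambda(\hat\chi(s)-\hat\chi(\lambda))/(\lambda-s)$. It follows that
\begin{equation}\label{eq-transform}
(s-\lambda)\widehat{Pf}(s,u)+\lambda J_s\hat f(s,u)=Pf(0,u).
\end{equation}
Set $F(r,u)=\p\{Z(u)\leq r\}$. Then \eqref{eq-lindley} reads $F=PF$ and $\p\{T\leq t\}=\E[F(t-By,cy)]$. In terms of transforms,
\begin{equation}\label{eq-main}
(s-\lambda+\lambda J_s)\hat F(s,u)=F(0,u),\qquad \Psi_T(s)=s\,J_s\hat F(s,0).
\end{equation}
The right-hand side of the first equation is unknown, but it does not depend on $s$. Both solutions below rest on this fact.

\section{The Law of the Delay when the First Link Is the Slowest}

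In this section $b_1>b_k$ for all $k\geq2$, so that $c_1>1$. Set
\[
q=\frac1{c_1}=\max_{k\geq2}\frac{b_2+\dots+b_k}{b_1+\dots+b_{k-1}},\qquad
a_n=\frac{c_1^n-1}{c_1-1},\qquad
\varepsilon_n=\frac{2^nq^{n(n-1)/2}}{(q)_n}.
\]
For $y\leq u_1$, formula \eqref{eq-dyn} reduces to $u^y=u+(c-\one)y$ and $\kappa(u,y)=b_1y$. Let $P^0$ and $J^0_s$ be the operators obtained by using these two expressions for all $y$. They are well defined because $c-\one\in\cC$, and they also satisfy \eqref{eq-transform}. We expand $F$ around the workload distribution of the first link, by setting
\[
F_0(r,u)=\p\{Y_1\leq r\},\qquad F_n=L^nF_0,\qquad L=\sum_{j\geq0}(P^0)^j(P-P^0).
\]

\begin{lem}\label{le-bound}
Both $|F_n|$ and $|F-F_0-\dots-F_{n-1}|$ are at most $\varepsilon_ne^{-a_nu_1}$.
\end{lem}

\begin{proof}
Suppose that $|f|\leq e^{-a_nu_1}$. As $1+(c_1-1)a_n=c_1^n$, we have $|P^0f|\leq q^ne^{-a_nu_1}$. Only the values $y>u_1$ contribute to $(P-P^0)f$, and $u_1^y\geq u_1+(c_1-1)y$. Hence
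\[
|(P-P^0)f|\leq2e^{-a_nu_1}\int_{u_1}^\infty e^{-c_1^ny}\,dy=2q^ne^{-a_{n+1}u_1}.
\]
Summing a geometric series, we obtain
\begin{equation}\label{eq-L}
|Lf|\leq\frac{2q^n}{1-q^{n+1}}\,e^{-a_{n+1}u_1}.
\end{equation}
So $|f|\leq1$ implies $|L^nf|\leq\varepsilon_ne^{-a_nu_1}$, and it remains to prove that $F=F_0+LF$.

Lindley's equation for the first link is $P^0F_0=F_0$. Thus $F-F_0=P^0(F-F_0)+(P-P^0)F$. By the first assertion of Lemma \ref{le-Z}, we have $Z(u)=Y_1$ as soon as $Y_K\leq w_1u_1$. Therefore $F-F_0\to0$ uniformly as $u_1\to\infty$, and $(P^0)^j(F-F_0)\to0$ pointwise as $j\to\infty$. Iterating the equation gives $F-F_0=LF$.
\end{proof}

Put $\cN_s=s-\lambda+\lambda J_s^0$. For $n\geq1$ we have $F_n=P^0F_n+(P-P^0)F_{n-1}$, and \eqref{eq-transform} gives
\begin{equation}\label{eq-level}
\cN_s\hat F_n=\lambda(J_s^0-J_s)\hat F_{n-1}+F_n(0,u).
\end{equation}
We shall solve \eqref{eq-level} with finite sums of the functions $e_\theta(u)=e^{-\theta\cdot u}$. Given $s$ and $\theta=(\theta_1,\dots,\theta_m)$, define
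\begin{gather*}
\eta_j=\theta_j+sw_j,\qquad \Delta_0=1+b_1s+(c-\one)\cdot\theta,\qquad \Delta_i=\Delta_0+\eta_1+\dots+\eta_i,\\
N=s-\lambda+\frac{\lambda}{\Delta_0},\qquad
\sigma_i(s,\theta)=(-sw_1,\dots,-sw_{i-1},\ \theta_i+\Delta_{i-1},\ \theta_{i+1},\dots,\theta_m).
\end{gather*}
We have $J_se_\theta(u)=\int_0^\infty e^{-\phi(y)}dy$ with $\phi(y)=\theta\cdot u+\Delta_0y+\sum_j\eta_j(y-u_j)^+$. The slope of $\phi$ changes from $\Delta_{i-1}$ to $\Delta_i$ at $u_i$, and $\phi(u_i)=\sigma_i(s,\theta)\cdot u$. Integrating piece by piece, we get
\begin{equation}\label{eq-exp}
\cN_se_\theta=Ne_\theta,\qquad
(J_s^0-J_s)e_\theta=\sum_{i=1}^m\Big(\frac1{\Delta_{i-1}}-\frac1{\Delta_i}\Big)e_{\sigma_i(s,\theta)}.
\end{equation}
The first identity holds when $\re(\Delta_0)>0$, and the second when all the $\Delta_i$ are positive.

Consider the words on the alphabet $\{1,\dots,m,\bar1,\dots,\bar m\}$. To each word $\alpha$ we attach a vector $\theta_\alpha(s)$ which is affine in $s$, a rational function $R_\alpha(s)$, and a number $s_\alpha$. We write $N_\alpha(s)$ and $\Delta_{i,\alpha}(s)$ for $N$ and $\Delta_i$ evaluated at $(s,\theta_\alpha(s))$. For the empty word,
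\begin{equation}\label{eq-root}
\theta_\emptyset=0,\qquad s_\emptyset=0,\qquad
R_\emptyset=\frac{1-\rho}{N_\emptyset}=\frac{(1-\rho)(1+b_1s)}{s(1-\rho+b_1s)}.
\end{equation}
The letter $i$ is appended by the rule
\begin{equation}\label{eq-plain}
\theta_{\alpha i}(s)=\sigma_i(s,\theta_\alpha(s)),\qquad
R_{\alpha i}=\frac{\lambda R_\alpha}{N_{\alpha i}}\Big(\frac1{\Delta_{i-1,\alpha}}-\frac1{\Delta_{i,\alpha}}\Big).
\end{equation}
We let $s_{\alpha i}=s_{\alpha\bar\imath}$ be the positive zero of $N_{\alpha i}$, which is the root of a quadratic equation. The letter $\bar\imath$ is appended by the rule
\begin{equation}\label{eq-bar}
\theta_{\alpha\bar\imath}(s)\equiv\theta_{\alpha i}(s_{\alpha i}),\qquad
R_{\alpha\bar\imath}=\frac{A_{\alpha\bar\imath}}{N_{\alpha\bar\imath}},\qquad
A_{\alpha\bar\imath}=-N'_{\alpha\bar\imath}(s_{\alpha i})\operatorname*{Res}_{s=s_{\alpha i}}R_{\alpha i}(s).
\end{equation}
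The constant $A_{\alpha\bar\imath}$ is chosen so that $R_{\alpha i}$ and $R_{\alpha\bar\imath}$ have opposite residues at $s_{\alpha i}$. The next lemma shows that the construction never breaks down.

\begin{lem}\label{le-tree}
For every word $\alpha$, the following holds with $\theta=\theta_\alpha(s)$.
\begin{enumerate}
\item[(a)] The sums $\Theta_j=\theta_j+\dots+\theta_m$ are affine in $s$ with nonnegative coefficients. If $\alpha\neq\emptyset$, then $\Theta_1(0)\geq1$.
\item[(b)] The function $N_\alpha$ has exactly two zeros, both simple. One is negative and the other is $s_\alpha\in[0,\lambda)$.
\item[(c)] For real $s\geq s_\alpha$, all the $\eta_j$ are nonnegative and all the $\Delta_j$ are at least $1$.
\item[(d)] The poles of $R_\alpha$ are real and at most $s_\alpha$, and $R_\alpha N_\alpha$ has no pole at $s_\alpha$.
\end{enumerate}
\end{lem}

\begin{proof}
With $u_0=0$ and $c_0=1$, summation by parts gives
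\begin{equation}\label{eq-abel}
\theta\cdot u=\sum_j\Theta_j(u_j-u_{j-1}),\qquad \Delta_0=1+b_1s+\sum_j\Theta_j(c_j-c_{j-1}).
\end{equation}
So the second half of (c) follows from the first half and from (a). The four properties are clear for the empty word. Assume them for $\alpha$.

Replacing $\theta$ by $\sigma_i(s,\theta)$ leaves $\Theta_j$ unchanged for $j>i$. For $j\leq i$, it turns $\Theta_j$ into $\Theta_1+\Delta_0+s(w_1+\dots+w_{j-1})$. This proves (a) for $\alpha i$. The same substitution turns $\eta$ into $(0,\dots,0,\Delta_i,\eta_{i+1},\dots,\eta_m)$, which is nonnegative for $s\geq s_\alpha$. It also gives
\begin{equation}\label{eq-grow}
\Delta_{0,\alpha i}=c_i\Delta_{0,\alpha}+\sum_{j<i}(c_i-c_j)\eta_j>\Delta_{0,\alpha}\qquad(s\geq s_\alpha).
\end{equation}
The zeros of $N_{\alpha i}$ are those of $Q(s)=(\lambda-s)\Delta_{0,\alpha i}(s)-\lambda$. By (a) and \eqref{eq-abel}, this is a strictly concave quadratic with $Q(0)>0>Q(\lambda)$, which proves (b). By \eqref{eq-grow} and $N_\alpha(s_\alpha)=0$, we have $Q(s_\alpha)>0$. Hence $s_{\alpha i}>s_\alpha$, and (c) follows. The $\Delta_{j,\alpha}$ are real affine functions with no zero in $[s_\alpha,\infty)$. So the poles of $R_{\alpha i}N_{\alpha i}$ are real and at most $s_\alpha$, which proves (d).

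For $\alpha\bar\imath$, property (a) is inherited from $\alpha i$. It implies (b) as above, the positive zero being $s_{\alpha i}$ by construction. Property (d) is then immediate. Finally, the $\eta_j$ attached to $\alpha\bar\imath$ increase with $s$ and agree with those of $\alpha i$ at $s_{\alpha i}$, which gives (c).
\end{proof}

\begin{prop}\label{pr-level}
For $n\geq0$, $u\in\cC$ and $\re(s)>0$, we have
\[
\hat F_n(s,u)=\sum_{|\alpha|=n}R_\alpha(s)\,e^{-\theta_\alpha(s)\cdot u}.
\]
In particular, the singularities of this sum in $\re(s)>0$ are removable.
\end{prop}

\begin{proof}
For $n=0$ this is the Pollaczek--Khinchine formula. Let $n\geq1$, assume the result for $n-1$, and denote the sum by $X(s,u)$. By Lemma \ref{le-tree}(a) and \eqref{eq-abel},
\begin{equation}\label{eq-decay}
|e^{-\theta_\alpha(s)\cdot u}|\leq e^{-u_1}\qquad(\re(s)>0,\ \alpha\neq\emptyset).
\end{equation}
By \eqref{eq-exp}, \eqref{eq-plain} and \eqref{eq-bar}, we have
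\begin{equation}\label{eq-X}
\cN_sX=\lambda(J_s^0-J_s)\hat F_{n-1}+\sum_{|\beta|=n-1}\ \sum_{i=1}^m A_{\beta\bar\imath}\,e^{-\theta_{\beta\bar\imath}\cdot u}.
\end{equation}
This holds first for real $s>\lambda$, and then in $\re(s)>0$ by analytic continuation.

We first show that $X$ has no pole at a given point $s_0>0$. Call a function of $(s,u)$ {\em regular} if it is holomorphic in $s$ and bounded on $U\times\cC$, for some neighbourhood $U$ of $s_0$. The operator $\cN_s$ preserves regularity, and $\cN_sX$ is regular by \eqref{eq-X}. Write $X=X_1+X_2$, where $X_1$ collects the words with $s_\alpha=s_0$. These words come in pairs $\beta i$, $\beta\bar\imath$. The two terms of a pair have at most simple poles at $s_0$, and these cancel by \eqref{eq-bar}. By \eqref{eq-decay} and the maximum principle, $X_1$ is regular. Hence so is $\cN_sX_2$. Now the first identity in \eqref{eq-exp} gives
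\[
\prod_{|\alpha|=n,\ s_\alpha\neq s_0}\Big(1-\frac{\cN_s}{N_\alpha(s)}\Big)\,X_2=0,
\]
and none of these $N_\alpha$ vanishes at $s_0$. Expanding the product expresses $X_2$ as a combination of the functions $\cN_s^jX_2$, $j\geq1$, with coefficients holomorphic at $s_0$. So $X_2$ is regular. Since all the possible poles are real, $X$ is holomorphic in $\re(s)>0$.

Let $D=X-\hat F_n$. By \eqref{eq-level} and \eqref{eq-X}, the function $(s-\lambda)D+\lambda J_s^0D$ does not depend on $s$. Choose $\lambda'\in(q\lambda,\lambda)$ such that the circle $|s-\lambda|=\lambda'$ avoids the poles of the $R_\alpha$, $|\alpha|=n$. Let $\|\cdot\|_2$ be the $L^2$ norm on this circle. The function $(s-\lambda)D$ is holomorphic in the disc and vanishes at the centre, so it has mean zero on the circle. It is therefore obtained from $-\lambda J_s^0D$ by subtracting the mean, and
\[
\lambda'\|D(\cdot,u)\|_2\leq\lambda\|J_s^0D(\cdot,u)\|_2\leq\lambda\,\E\,\|D(\cdot,u+(c-\one)y)\|_2 .
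\]
The number $d=\sup_ue^{u_1}\|D(\cdot,u)\|_2$ is finite by \eqref{eq-decay} and Lemma \ref{le-bound}. As $\E[e^{-(c_1-1)y}]=q$, we obtain $\lambda'd\leq\lambda qd$. Hence $d=0$.
\end{proof}

Let $G_n(t)=\E[F_n(t-By,cy)]$. This function is continuous on $\R_+$, and its transform is $J_s\hat F_n(s,0)$. Lemma \ref{le-bound}, Proposition \ref{pr-level} and \eqref{eq-lindley} now give the first main result.

\begin{thm}\label{th-first}
Assume that $b_1>b_k$ for all $k\geq2$ and that $\rho=\lambda b_1<1$. Define $R_\alpha$ and $\theta_\alpha$ by \eqref{eq-root}--\eqref{eq-bar}. Then, for $\re(s)>0$,
\begin{equation}\label{eq-first}
\Psi_T(s)=s\sum_{n\geq0}\hat G_n(s),\qquad
\hat G_n(s)=\sum_{|\alpha|=n}\frac{R_\alpha(s)}{1+Bs+c\cdot\theta_\alpha(s)}.
\end{equation}
Each $\hat G_n$ is rational with real poles, so each $G_n$ is an exponential polynomial, and
\[
\sup_{t\geq0}\big|\,\p\{T\leq t\}-G_0(t)-\dots-G_{n-1}(t)\,\big|\leq\frac{2^nq^{n(n-1)/2}}{(q)_n}.
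\]
The delay of a message of given length $y$ has the Laplace transform
\[
s\,e^{-sBy}\sum_{n\geq0}\ \sum_{|\alpha|=n}R_\alpha(s)\,e^{-y\,c\cdot\theta_\alpha(s)}.
\]
\end{thm}

Here is an informal reading of the series. The term $G_0$ is the distribution function of $Y_1+By$, which would be the delay if the message waited at the first link only. An earlier message holds it up further down the line only if it is long compared with the total length of the messages that follow it. Each such event multiplies $u_1$ by at least $c_1$, and so makes the next one much less likely. The term $G_n$ is the correction due to $n$ such events.

The series can also be integrated term by term. We have $\int_0^\infty|(P-P^0)F_0|\,dr\leq\E[\kappa(u,y)-b_1y]\leq Be^{-u_1}$, and the estimates leading to \eqref{eq-L} remain valid with $\int_0^\infty|f(r,u)|\,dr$ in place of $|f|$. So $\sum_{n\geq1}\int_0^\infty|G_n(t)|\,dt<\infty$. Under the assumptions of the theorem, it follows that
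\[
\E[T]=B+\frac{\rho b_1}{1-\rho}-\sum_{n\geq1}\hat G_n(0).
\]

\section{Two Links and the Busy Period}

Let $K=2$ and $q=b_2/b_1=1/c<1$. Then $F(r,u)=\p\{Y_1\leq r,\ Y_2\leq r+b_2u\}$, so the previous section determines the joint law of $(Y_1,Y_2)$. In this case the recursion can be unfolded.

A word which is empty or ends with $\bar1$ is a product of blocks $1^{j-1}\bar1$. We identify it with the composition $\gamma$ formed by the lengths of these blocks. Every word is uniquely of the form $\gamma1^j$ with $j\geq0$. For a composition $\gamma$, the exponent $\theta_\gamma$ is constant and $R_\gamma=A_\gamma/N_\gamma$, with $A_\emptyset=1-\rho$. Put
\[
\delta_\gamma=1+b_1s+(c-1)\theta_\gamma,\qquad t_\gamma=(1-s/\lambda)\,\delta_\gamma,\qquad
\eta_{\gamma,j}=\theta_\gamma+b_2s+a_j\delta_\gamma .
\]
By induction on $j$, the word $\gamma1^j$ has $\theta=\theta_\gamma+a_j\delta_\gamma$, $\Delta_0=c^j\delta_\gamma$, $\Delta_1=\eta_{\gamma,j+1}$ and $N=\lambda(q^j-t_\gamma)/\delta_\gamma$. The product coming from \eqref{eq-plain} telescopes:
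\begin{equation}\label{eq-tele}
R_{\gamma1^j}=\frac{A_\gamma\,\delta_\gamma\,\eta_{\gamma,0}\,q^{j(j-1)/2}}{\lambda\,\eta_{\gamma,j}\prod_{l=0}^j(q^l-t_\gamma)}.
\end{equation}
Let $\gamma'$ be $\gamma$ followed by the part $j\geq1$, and write $s_{\gamma'}=\lambda(1-z)$. At this point $t_\gamma=q^j$ and $\delta_\gamma=q^j/z$. It follows that
\[
(c-1)\theta_{\gamma'}=\frac{(1-z)(1-\rho z)}{z},\qquad (c-1)\eta_{\gamma,j}=\frac{(1-z)(1-q\rho z)}{z}.
\]
At the same point, \eqref{eq-tele} shows that $R_{\gamma1^j}N_{\gamma1^j}$ equals $A_\gamma\eta_{\gamma,0}/((q)_j\eta_{\gamma,j})$. The derivatives of $N_{\gamma1^j}$ and $N_{\gamma'}$ there are $1-\rho z^2q^{-j}$ and $1-\rho z^2$. Substituting in \eqref{eq-bar} gives $A_{\gamma'}$. Finally, comparing \eqref{eq-level} with \eqref{eq-X} identifies $F_n(0,u)$. This proves the following.

\begin{cor}\label{co-two}
Let $K=2$, $q=b_2/b_1<1$ and $\rho=\lambda b_1<1$. Start from $z_\emptyset=1$, $\theta_\emptyset=0$ and $A_\emptyset=1-\rho$. If $\gamma'$ is the composition $\gamma$ followed by the part $j$, let $z=z_{\gamma'}$ be the smaller root of
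\begin{equation}\label{eq-z}
\frac{q^j}{z}+\rho z=\frac1{z_\gamma}+\rho z_\gamma,
\end{equation}
and set
\[
\theta_{\gamma'}=\frac{q(1-z)(1-\rho z)}{(1-q)z},\qquad
A_{\gamma'}=\frac{A_\gamma}{(q)_j}\Big(\frac{1-q^j}{(1-z)(1-q\rho z)}-1\Big)\frac{1-\rho z^2}{1-\rho z^2q^{-j}}.
\]
Let $|\gamma|$ be the sum of the parts of $\gamma$. For $u\geq0$ and $\re(s)>0$, we have
\begin{align*}
\p\{Y_1=0,\ Y_2\leq b_2u\}&=\sum_{n\geq0}\ \sum_{|\gamma|=n}A_\gamma e^{-\theta_\gamma u},\\
\Psi_T(s)&=\frac s\lambda\sum_{n\geq0}\ \sum_{|\gamma|+j=n}
\frac{A_\gamma\,\delta_\gamma\,\eta_{\gamma,0}\,q^{j(j-1)/2}}{\eta_{\gamma,j}\,\eta_{\gamma,j+1}\prod_{l=0}^j(q^l-t_\gamma)}.
\end{align*}
\end{cor}

The Dyck paths are contained in \eqref{eq-z}. Consider a busy period of the first link, with $\nu$ messages of total length $\ell$. Let $C_n$ be the $n$-th Catalan number. The formulas recalled in \cite[Section 2]{DM} give
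\[
z_{\gamma'}=\sum_{n\geq0}C_n\frac{\rho^nq^{j(n+1)}}{(1+\rho+(c-1)\theta_\gamma)^{2n+1}}
=\E\big[q^{j\nu}e^{-(c-1)\theta_\gamma\ell}\big].
\]
So the second link depends on the order of the services, and yet its law is obtained by iterating a transform which ignores this order.

\begin{center}
{\small
\begin{tabular}{|c|c|c|cc|cccc|}
\hline
$\gamma$&$\emptyset$&$(1)$&$(2)$&$(1,1)$&$(3)$&$(1,2)$&$(2,1)$&$(1,1,1)$\\ \hline
$z_\gamma$&$1$&$0.382$&$0.177$&$0.184$&$0.086$&$0.090$&$0.088$&$0.091$\\
$A_\gamma$&$0.5$&$-0.115$&$-0.065$&$0.083$&$-0.034$&$0.048$&$0.057$&$-0.073$\\ \hline
\end{tabular}}

\smallskip
Table 1. The first terms for $q=\rho=1/2$.
\end{center}

For the parameters of Table 1, the successive approximations of the probability that the line is empty are $0.500$, $0.385$, $0.404$ and $0.402$. The independence assumption gives $0.375$.

\section{The Law of the Delay when the Last Link Is the Slowest}

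We now assume that $b_K>b_k$ for all $k<K$, so that $c_m<1$. The parameter $u$ no longer drifts to infinity, and we expand around $u=0$ instead. Let $p=F(0,0)$ be the probability that the line is empty. Put
\[
\Xi(s,u)=e^{sw\cdot u}\hat F(s,0)-\hat F(s,u)=\E\int_{Y_K-w\cdot u}^{Z(u)}e^{-sr}\,dr .
\]
Since $Y_K-w\cdot u\leq Z(u)\leq Y_K$, the function $\Xi$ extends continuously to $\re(s)\geq0$, and
\begin{equation}\label{eq-Xibound}
|\Xi(s,u)|\leq(w\cdot u)\,e^{\re(s)\,w\cdot u}.
\end{equation}
By \eqref{eq-hull} and \eqref{eq-dyn}, we have
\begin{equation}\label{eq-cobord}
\kappa(u,y)=b_Ky+w\cdot(u^y-u).
\end{equation}
So $e^{sw\cdot u}$ is an eigenfunction of $J_s$ with eigenvalue $1/(1+b_Ks)$, and the integral $J_s\Xi$ converges absolutely. Take the first equation of \eqref{eq-main} at $0$, multiply it by $e^{sw\cdot u}$, and subtract the same equation at $u$. We obtain
\begin{equation}\label{eq-Xi}
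(s-\lambda)\Xi(s,u)+\lambda\big(J_s\Xi(s,u)-e^{sw\cdot u}J_s\Xi(s,0)\big)=p\,e^{sw\cdot u}-F(0,u).
\end{equation}
For $y\geq u_m$ we have $u^y=cy$ and $\kappa(u,y)=By-w\cdot u$. These values of $y$ therefore cancel in the bracket, which equals $V_s\Xi(s,u)$ for the Volterra operator
\[
V_sh(u)=\int_0^{u_m}\Big(e^{-y-s\kappa(u,y)}h(u^y)-e^{-y-s(By-w\cdot u)}h(cy)\Big)dy .
\]
Let $\nabla M(s)=(M(s)-M(\lambda))/(s-\lambda)$. Subtracting from \eqref{eq-Xi} its value at $s=\lambda$ eliminates $F(0,u)$:
\begin{equation}\label{eq-volterra}
\Xi=\nabla\big(p\,e^{sw\cdot u}-\lambda V_s\Xi\big).
\end{equation}
Let $V_{s,l}$ be obtained from $V_s$ by replacing each of its two exponentials $e^{-x}$ by $(-x)^l/l!$. For $n\geq1$, define
\begin{equation}\label{eq-H}
H_n(s,u)=\nabla\Big(\frac{(s\,w\cdot u)^n}{n!}-\lambda\sum_{j=1}^{n-1}V_{s,n-1-j}H_j(s,u)\Big).
\end{equation}
Between consecutive points of $\{0,u_1,\dots,u_m\}$, both $u^y$ and $\kappa(u,y)$ are linear in $(u,y)$. Hence, on $\cC$, the function $H_n$ is a polynomial in $(s,u)$, homogeneous of degree $n$ in $u$. For instance, with two links and $x=b_2u$,
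\[
H_1=x,\qquad H_2=(s+\lambda)\frac{x^2}2,\qquad
H_3=\Big(s^2+s\lambda+\lambda^2-\lambda\frac{b_2-b_1}{b_2^2}\Big)\frac{x^3}6 .
\]

\begin{lem}\label{le-H}
The series $H=\sum_{n\geq1}H_n$ converges absolutely and locally uniformly on $\C\times\cC$, and $\Xi=pH$ for $\re(s)\geq0$.
\end{lem}

\begin{proof}
Fix $r_0\geq\lambda$, and let $\|\cdot\|$ be the supremum over the disc $|s-\lambda|\leq r_0$. The maximum principle gives $\|\nabla M\|\leq2\|M\|/r_0$. Put
\[
\Gamma=\frac{1+2r_0B}{1-c_m},\qquad \Lambda=\frac2{c_m(1-c_m)}.
\]
In each of the two terms of $V_s$, take as new variable the last coordinate $v\in[0,u_m]$ of the argument of $h$. Thus $v=u_m-(1-c_m)y$ in the first term, and $v=c_my$ in the second. In both terms the exponent has modulus at most $\Gamma(u_m-v)$. Consequently, a bound $\|h(\cdot,u)\|\leq d(u_m)$ implies
\begin{equation}\label{eq-Vbound}
\|\lambda\nabla V_{s,l}h(\cdot,u)\|\leq\Lambda\int_0^{u_m}\frac{\Gamma^l(u_m-v)^l}{l!}\,d(v)\,dv .
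\end{equation}
We also have $|s\,w\cdot u|\leq\Gamma u_m$ and $\Gamma^n+\Lambda\sum_{j=0}^{n-1}\Gamma^{n-1-j}(\Gamma+\Lambda)^j=(\Gamma+\Lambda)^n$. By induction,
\[
\|H_n(\cdot,u)\|\leq\frac2{r_0}\,\frac{(\Gamma+\Lambda)^nu_m^n}{n!}.
\]
This proves the convergence. It also allows us to sum \eqref{eq-H} over $n$, so $pH$ solves \eqref{eq-volterra}.

Now take $r_0=\lambda$, and let $d(x)$ be the supremum of $\|\Xi(\cdot,u)-pH(\cdot,u)\|$ over $u_m\leq x$. It is finite by \eqref{eq-Xibound}. Summing \eqref{eq-Vbound} over $l$ gives $d(x)\leq\Lambda e^{\Gamma x}\int_0^xd(v)\,dv$, so $d=0$ by Gronwall's lemma. Thus $\Xi=pH$ on the disc, and on the half-plane by analytic continuation.
\end{proof}

By the definition of $\Xi$, we have $J_s\hat F(s,0)=\hat F(s,0)/(1+b_Ks)-J_s\Xi(s,0)$. The first equation of \eqref{eq-main} at $u=0$ becomes
\[
\frac{s(1-\rho+b_Ks)}{1+b_Ks}\,\hat F(s,0)=p+\lambda J_s\Xi(s,0).
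\]
Since $\Xi=pH$ and $\hat F(s,0)>0$ for $s>0$, this forces $p>0$. We solve for $\hat F(s,0)$, substitute in the second equation of \eqref{eq-main}, and determine $p$ from $\Psi_T(0)=1$. The outcome is the second main result.

\begin{thm}\label{th-last}
Assume that $b_K>b_k$ for all $k<K$ and that $\rho=\lambda b_K<1$. Define the polynomials $H_n$ by \eqref{eq-H}. For $\re(s)\geq0$, the integral
\[
I(s)=\int_0^\infty e^{-(1+Bs)y}\Big(\sum_{n\geq1}H_n(s,c)\,y^n\Big)dy
\]
converges absolutely, and
\begin{equation}\label{eq-last}
\Psi_T(s)=\frac{1-\rho}{1-\rho+b_Ks}\cdot\frac{1+(\lambda-s)(1+b_Ks)I(s)}{1+\lambda I(0)}.
\end{equation}
The line is empty with probability $(1-\rho)/(1+\lambda I(0))$.
\end{thm}

The first factor in \eqref{eq-last} is the transform of the delay in the M/M/1 queue formed by the last link alone. The influence of all the faster links is carried by the single function $I$.

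\section{Heavy Traffic and Divisors}

Suppose now that the slowest link $k^*$ is unique, in any position. Let $T^*$ be the time that a message takes to cross the first $k^*$ links. Its law is exponential if $k^*=1$, and is given by Theorem \ref{th-last} otherwise.

\begin{prop}\label{pr-heavy}
If the slowest link is unique and $\rho<1$, then
\[
\E[T-T^*]\leq\sum_{i:\,c_i>1}(b_{k_{i-1}}-b_{k_i})\sum_{n\geq1}\frac1{c_i^n-1}.
\]
The left-hand side converges to the right-hand side as $\lambda\uparrow1/b_{k^*}$, the $b_k$ being fixed.
\end{prop}

\begin{proof}
Number the messages backward, starting from the one under study. Let $y_1,y_2,\dots$ be their lengths and $0=-t_1>-t_2>\cdots$ their arrival times. Put $u^{(0)}=0$ and $u^{(n)}=(u^{(n-1)})^{y_n}$. Iterating Lemma \ref{le-Z} gives
\[
T=\sup_{n\geq1}\Big(\sum_{l=1}^n\kappa(u^{(l-1)},y_l)-t_n\Big).
\]
The polygon of the first $k^*$ links consists of the edges with $c_i<1$, and each coordinate of $u^{(n)}$ evolves on its own. So the corresponding formula for $T^*$ is obtained by subtracting from the $n$-th term the quantity
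\[
S_n=\sum_{i:\,c_i>1}w_i\sum_{l=1}^n\big(y_l-u_i^{(l-1)}\big)^+ .
\]
This quantity increases with $n$ and does not depend on $\lambda$. Hence $0\leq T-T^*\leq S_\infty$. Moreover, $T-T^*\geq S_n$ on the event $\{T^*>B(y_1+\dots+y_n)\}$, since the first $n$ terms then play no role in the supremum for $T^*$. By \eqref{eq-cobord} applied to the first $k^*$ links, $T^*$ dominates the delay of an M/M/1 queue with mean service time $b_{k^*}$. So the probability of this event tends to $1$ as $\rho\uparrow1$, and $\E[T-T^*]\to\E[S_\infty]$.

It remains to compute $\E[S_\infty]$. Fix an edge with $c_i>1$ and drop the index $i$. Put $q=1/c$ and $a_j=(c^j-1)/(c-1)$. By \eqref{eq-exp} with $m=1$ and $s=0$,
\[
\E[e^{-a_ju^y}]=q^je^{-a_ju}-q^j\frac{a_j}{a_{j+1}}e^{-a_{j+1}u}.
\]
Therefore the bounded function
\[
h(u)=\sum_{j\geq1}\frac{(-1)^{j-1}q^{j(j-1)/2}}{(q)_j\,a_j}\,e^{-a_ju}
\]
satisfies $h(u)-\E[h(u^y)]=e^{-u}=\E[(y-u)^+]$. Since $u^{(n)}\geq(c-1)(y_1+\dots+y_n)$ tends to infinity, the contribution of the edge to $\E[S_\infty]$ is
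\[
w\,h(0)=w(c-1)\sum_{j\geq1}\frac{(-1)^{j-1}q^{j(j+1)/2}}{(q)_j(1-q^j)}=w(c-1)\sum_{n\geq1}\frac{q^n}{1-q^n}.
\]
The equality of the last two sums for $|q|<1$ is a classical identity, see Uchimura \cite{Uc}. We conclude with \eqref{eq-hull}.
\end{proof}

The coefficient of $q^k$ in $\sum_nq^n/(1-q^n)$ is the number of divisors of $k$. Take two links with $b_1=1$ and $b_2=q<1$. In heavy traffic, the mean time spent at the second link tends to $(1-q)\sum_nq^n/(1-q^n)$, which is equivalent to $\log(1/(1-q))$ as $q\uparrow1$. The independence assumption predicts $q/(1-q)$.

\paragraph{\bf Conclusion.}
Equation \eqref{eq-main} holds for all capacities, and we have solved it when the slopes $c_i$ all lie strictly on the same side of $1$. If the slowest link is in the interior of the line, some coordinates of $u$ drift to infinity while the others keep returning near $0$, and neither expansion applies as it stands. If several links are the slowest, one slope equals $1$ and the estimates of Lemmas \ref{le-bound} and \ref{le-H} degenerate. Apart from the known case of equal capacities, these two situations are left open.

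\end{document}
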